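\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\pmax}{p_{\max}}
\newcommand{\JIT}[1]{F_{#1}||\sum_{J_j\in E}w_j}

\title{Just-In-Time Flow-Shop Scheduling with\\ Few Products and Many Due Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameterized complexity of maximizing the weighted number of just-in-time jobs in a flow-shop has been studied for instances with few due dates. We study the opposite situation, in which the due dates are arbitrary but the processing times are small or take few values. On two machines, the problem is known to be polynomial in the number $n$ of jobs and the largest processing time $\pmax$. We prove that for every fixed number $m\ge3$ of machines it is W[1]-hard with respect to $\pmax$, even if all weights are equal and all operations on the last machine have length two. We also solve it in $n^{O(\pmax^{m-1})}$ time, and prove that under the Exponential Time Hypothesis this exponent is optimal up to a factor depending only on $m$. For two machines, we prove W[1]-hardness with respect to the combined number of different processing times and weights. Finally, we consider permutation schedules, which for fixed $m$ can be optimized in time polynomial in $n$ and $\pmax$. We show that for every $m\ge2$ they lose a factor of exactly $2m-3$ in the worst case.
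\end{abstract}

\section{Introduction}

In just-in-time (JIT) scheduling, an order yields a gain only if it is completed exactly at its due date. In a flow-shop, the planner must therefore choose orders whose final operations do not collide, and must also move these orders through the earlier machines in time. The resulting problem is NP-hard on two machines and strongly NP-hard on three~\cite{CY}.

Hermelin, Shabtay and Talmon~\cite{HST} pointed to two features of real instances that might make the problem easier: a plant may have few delivery dates, and it may make few products. Every parameterization that they analyze includes the number of different due dates. This is a strong restriction, because two jobs with the same due date cannot both be just in time. Bounding the number of due dates therefore bounds the size of the solution.

In this paper we ask what the second feature achieves without the first. Suppose that a plant receives a long list of orders with arbitrary due dates, but that its operations are all short, so that there are few possible products. Can it be planned in polynomial time, and if so, how does the degree of the polynomial depend on the length of the operations? We determine this degree, up to a constant factor, for every fixed number of machines, assuming the Exponential Time Hypothesis.

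The rest of the introduction recalls the notions that we use, defines the problem, reviews earlier work, and states our results.

\subsection{Basic Concepts in Parameterized Complexity}

A problem is \emph{fixed-parameter tractable} (FPT) with respect to (wrt.)\ a parameter $k$ if each instance $I$ can be solved in $f(k)|I|^{O(1)}$ time, for a computable function $f$. It is in \emph{XP} if $|I|^{f(k)}$ time suffices. A parameterized reduction runs in fixed-parameter time and bounds the new parameter by a computable function of the old one. Such reductions transfer \emph{W[1]-hardness}, and a W[1]-hard problem is not FPT unless $\mathrm{FPT}=\mathrm{W[1]}$. See~\cite{Cygan} for details.

For lower bounds on exponents we use the \emph{Exponential Time Hypothesis} (ETH). By the sparsification lemma~\cite{IPZ}, it implies that for some $\delta>0$, no algorithm solves \textsc{3-SAT} in $O(2^{\delta\nu})$ time, where $\nu$ is the number of variables plus the number of clauses.

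\subsection{Problem Definition}

There are $n$ jobs $J_1,\ldots,J_n$, available at time zero, and $m\ge2$ machines $M_1,\ldots,M_m$. Job $J_j$ has a processing time $p_j^{(i)}$ on $M_i$, a due date $d_j$, and a weight $w_j$, all positive integers. An accepted job visits $M_1,\ldots,M_m$ in this order and may wait between machines. A machine performs one operation at a time, without preemption. A set $E$ of jobs is \emph{feasible} if it can be scheduled so that every $J_j\in E$ completes on $M_m$ exactly at $d_j$. The other jobs are rejected.

The $\JIT{m}$ problem asks for a feasible set of maximum weight, and $F_m||\,|E|$ denotes the case of unit weights. A \emph{permutation schedule} uses the same job order on all machines.

Throughout, $q=m-1$ and $[k]=\{1,\ldots,k\}$. The \emph{product} of $J_j$ is the vector $(p^{(1)}_j,\ldots,p^{(q)}_j)$. We write $\kappa$ for the number of different products and $\pmax$ for the largest processing time, so that $\kappa\le\pmax^{m-1}$. The numbers of different due dates, weights, and processing times on $M_i$ are denoted by $\#d$, $\#w$, and $\#p^{(i)}$. The running times of our algorithms count arithmetic operations on numbers of polynomial bit length.

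\subsection{Related Work}

Choi and Yoon~\cite{CY} proved that the weighted two-machine problem is NP-hard, and that the unweighted problem is polynomial on two machines and strongly NP-hard on three. Shabtay and Bensoussan~\cite{SB} gave a pseudo-polynomial algorithm and a fully polynomial approximation scheme for two machines. Heeger et al.~\cite{HHISS} obtained results of both kinds when the second stage has a fixed number of parallel machines. Shabtay~\cite{Sh} solved the $m$-machine problem in polynomial time when all jobs have the same processing times.

The closest work is that of Hermelin et al.~\cite{HST}. They proved that $\JIT{2}$ is W[1]-hard wrt.\ $\#d+\#p^{(2)}$, and that it is FPT wrt.\ $\#d+\#p^{(1)}$ and wrt.\ $\#d+\#w$. They also showed that the last two cases are W[1]-hard on three machines. Their reductions store the input in large processing times. To our knowledge, it was not known whether the three-machine problem is polynomial for every constant value of $\pmax$, or whether it is FPT wrt.\ $\pmax$.

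For the weighted number of tardy jobs on a single machine, the number of different processing times and the number of different weights give an FPT algorithm together~\cite{HKPS}, while each alone leads to W[1]-hardness~\cite{HH}. Mnich and van Bevern~\cite{MvB} discuss the parameter $\pmax$ for shop problems with the makespan objective. For that objective, permutation schedules lose a factor of $\Theta(\sqrt{\min\{m,n\}})$ in the worst case~\cite{PSW,NS}. For the JIT objective, Choi and Yoon~\cite{CY} showed that they can be suboptimal on three machines, but we know of no bound on the loss.

\subsection{Research Objective}

Our main objective is to determine the complexity of the problem wrt.\ $\pmax$. After collecting basic properties in Section~\ref{sec:prop}, we prove in Section~\ref{sec:pmax} that $F_m||\,|E|$ is W[1]-hard wrt.\ $\pmax$ for every fixed $m\ge3$. We also show that for these $m$, under the ETH, the best possible exponent of $n$ is $\Theta(\pmax^{m-1})$. Thus the exponent is bounded on two machines, quadratic in $\pmax$ on three, cubic on four, and so on.

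Small processing times cannot store the input of a reduction. We store it instead in the \emph{numbers} of accepted jobs of each product. The main step is to show that $m-1$ machines can test $\Theta(\pmax^{m-1})$ such numbers simultaneously.

In Section~\ref{sec:two} we prove that the two-machine problem is W[1]-hard wrt.\ $\#p^{(1)}+\#p^{(2)}+\#w$. Together with~\cite{HST}, this classifies every combination of $\#d$, $\#p^{(1)}$, $\#p^{(2)}$, and $\#w$ on two machines. The hardness wrt.\ $\pmax$ disappears if only permutation schedules are allowed, and in Section~\ref{sec:perm} we prove that the worst-case cost of this restriction is a factor of exactly $2m-3$. Table~\ref{tab:results} summarizes the results.

\section{General Properties}\label{sec:prop}

Let $s_j=d_j-p_j^{(m)}$. A set $E$ is feasible if and only if the intervals $(s_j,d_j]$ of its jobs are pairwise disjoint and its jobs can be scheduled on $M_1,\ldots,M_q$ so that each $J_j$ leaves $M_q$ by time $s_j$. We discard jobs with $s_j\le0$. Moving an operation on one of the first $q$ machines to an earlier time cannot violate these deadlines, which gives the following lemma (see also~\cite{HST}).

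\begin{lemma}\label{lem:asap}
Every feasible schedule can be changed, without changing the order on any machine, so that each operation on $M_1,\ldots,M_q$ starts as soon as its predecessors in its job and on its machine are complete.
\end{lemma}

The usual dynamic program in due date order handles permutation schedules.

\begin{lemma}\label{lem:perm}
For fixed $m$, a best permutation schedule can be found in $O(n^2(n\pmax)^{m-1})$ time.
\end{lemma}

\begin{proof}
A state consists of the last accepted job $J_j$ and its completion times on $M_1,\ldots,M_q$. By Lemma~\ref{lem:asap}, these are integers of value at most $nq\pmax$, and they determine the completion times of the next job $J_h$. This job may be appended if $d_j\le s_h$ and it leaves $M_q$ by time $s_h$. We keep the largest total weight for each state.
\end{proof}

For $m=2$, some permutation schedule is optimal~\cite{CY}, so Lemma~\ref{lem:perm} recovers the known pseudo-polynomial solvability of that case.

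\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
 & $m=2$ & fixed $m\ge3$\\ \hline
$\pmax$ & polynomial in $n$ and $\pmax$ & W[1]-hard, $n^{\Theta(\pmax^{m-1})}$\\
 & (known; Lemma~\ref{lem:perm}) & (Theorems~\ref{thm:hard} and~\ref{thm:xp})\\ \hline
$\kappa$ & W[1]-hard, $n^{\Theta(\kappa)}$ & W[1]-hard, $n^{\Theta(\kappa)}$\\
 & (Theorems~\ref{thm:xp} and~\ref{thm:two}) & (Theorems~\ref{thm:hard} and~\ref{thm:xp})\\ \hline
permutation loss & $1$ (known~\cite{CY}) & $2m-3$ (Theorem~\ref{thm:loss})
\end{tabular}
\caption{The results. The lower bounds on exponents assume the ETH.}
\label{tab:results}
\end{table}

\section{The Complexity of JIT Flow-Shop wrt.\ $\pmax$}\label{sec:pmax}

Our reduction has two parts. The last machine selects a vector of product counts, and the other machines compare this vector with a target. We develop the two parts separately, combine them, and then give a matching algorithm.

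\subsection{Selecting Jobs on the Last Machine}

We reduce from the following problem.

\begin{definition}[\textsc{Vector Subset Sum}]
Given nonzero vectors $v_1,\ldots,v_h\in\mathbb Z_{\ge0}^D$, where $h\ge1$, and a target $b\in\mathbb Z_{\ge0}^D$, all written in unary, decide whether $\sum_{j\in I}v_j=b$ for some $I\subseteq[h]$. We denote the sum of all entries in the input by $S$.
\end{definition}

The W[1]-hardness of this problem is known (see~\cite{GKO}), and the second part of the next lemma uses a standard grouping argument (compare~\cite{FPRS}). We include the short proofs.

\begin{lemma}\label{lem:vss}
\textsc{Vector Subset Sum} is W[1]-hard wrt.\ $D$. Under the ETH there is a $\gamma>0$ such that, for every sufficiently large fixed $D$, it cannot be solved in $O(S^{\gamma D})$ time.
\end{lemma}

\begin{proof}
Finding a clique with one vertex of each color in a vertex-colored graph is W[1]-hard wrt.\ the number of colors~\cite{FHRV}. Number the vertices $1,\ldots,\nu$. Create a coordinate with target $1$ for each color and for each unordered pair of distinct colors, and a coordinate with target $\nu$ for each ordered pair of distinct colors. The vector of a vertex $x$ of color $i$ has entry $1$ at $i$ and entry $x$ at every $(i,i')$. The vector of an edge $xy$ with colors $i\ne i'$ has entry $1$ at $\{i,i'\}$, entry $\nu-x$ at $(i,i')$, and entry $\nu-y$ at $(i',i)$. All other entries are zero. A solution picks one vertex per color and one edge per pair of colors, and the ordered pairs force the edges to join the picked vertices. Hence solutions correspond to the required cliques.

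The textbook reduction from \textsc{3-SAT} to \textsc{Subset Sum}~\cite{CLRS} turns a formula with $\nu$ variables and clauses in total into $2\nu$ numbers of $\nu$ decimal digits, whose addition never causes a carry. Cut each number, and the target, into $D$ blocks of at most $\lceil\nu/D\rceil$ digits. For fixed $D$, this gives an equivalent instance with $S=O(\nu10^{\nu/D})=O(2^{4\nu/D})$. We may therefore take $\gamma=\delta/4$.
\end{proof}

Consider a family of intervals, each with a label in $[k]$. The \emph{count vector} $x\in\mathbb Z_{\ge0}^k$ of a subfamily records how often each label occurs in it. The next lemma encodes \textsc{Vector Subset Sum} in count vectors, in a way that tolerates an additive error $C$.

\begin{lemma}\label{lem:select}
Let $k=D+2$, let $c\in\mathbb Z^k$ have distinct entries, and let $C\ge0$ be an integer. Given a $D$-dimensional instance of \textsc{Vector Subset Sum}, we can either conclude that it is a no-instance, or construct an integer $\ell\ge1$, a vector $N\in\mathbb Z^k_{\ge0}$ with $\sum_\theta N_\theta=\ell$, and $2\ell$ labeled intervals $(y-2,y]\subseteq(0,3\ell]$ with integer endpoints, such that the following hold.
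\begin{enumerate}
\item[(a)] At most $\ell$ of the intervals are pairwise disjoint. Call $\ell$ pairwise disjoint intervals a \emph{selection}. The count vector $x$ of every selection satisfies $c\cdot x\ge c\cdot N$.
\item[(b)] For a yes-instance, some selection has $x=N$.
\item[(c)] If some selection has $c\cdot x\le c\cdot N+C$ and $x_\theta\le N_\theta+C$ for all $\theta\in[k]$, then the instance is a yes-instance.
\end{enumerate}
Both $\ell$ and the running time are at most $g(c,C)\,S$, for a computable function $g$.
\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_k$ be the unit vectors, and let $A$ be the $k\times D$ matrix whose $i$th column is
\[
(c_{i+1}-c_{i+2})e_i+(c_{i+2}-c_i)e_{i+1}+(c_i-c_{i+1})e_{i+2}.
\]
Each column is orthogonal to $c$ and to the all-ones vector. The columns are linearly independent, since the first nonzero entry of column $i$ is in row $i$.

Set $R=2C+1$. For $j\in[h]$, the vector $RAv_j$ is nonzero and its entries sum to zero. We can thus write
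\[
RAv_j=\sum_{r=1}^{\ell_j}\bigl(e_{\alpha(j,r)}-e_{\beta(j,r)}\bigr),\qquad \ell_j\ge1.
\]
Here $\alpha(j,\cdot)$ lists the coordinates in which $RAv_j$ is positive, with multiplicity, in nonincreasing order of $c$. Similarly, $\beta(j,\cdot)$ lists those in which it is negative, in nondecreasing order of $c$. The differences $c_{\alpha(j,r)}-c_{\beta(j,r)}$ are nonzero integers, they are nonincreasing in $r$, and they sum to zero. So for any $0\le\tau\le\ell_j$, either the first $\tau$ of them are all positive or the last $\ell_j-\tau$ are all negative. In both cases,
\begin{equation}\label{eq:concave}
\sum_{r=1}^{\tau}\bigl(c_{\alpha(j,r)}-c_{\beta(j,r)}\bigr)\ge\min\{\tau,\ell_j-\tau\}.
\end{equation}

Let $\ell=\sum_j\ell_j$, and give each $j$ its own segment $(o_j,o_j+2\ell_j+1]$ of $(0,3\ell]$. For each $r\in[\ell_j]$ create
\begin{itemize}
\item a \emph{left} interval $(o_j+2r-2,\,o_j+2r]$ with label $\alpha(j,r)$, and
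\item a \emph{right} interval $(o_j+2r-1,\,o_j+2r+1]$ with label $\beta(j,r)$.
\end{itemize}
Finally, set $x^0=\sum_{j,r}e_{\beta(j,r)}$ and $N=x^0+RAb$. Then $\sum_\theta N_\theta=\ell$ and $c\cdot N=c\cdot x^0$. The bounds on $\ell$ and on the running time are immediate.

The two intervals of a pair overlap, so at most $\ell$ intervals are disjoint and a selection contains one from each pair. The only other overlaps are between the $r$th right interval and the $(r+1)$st left interval of a segment. Hence selections correspond exactly to choices of $\tau_j\in\{0,\ldots,\ell_j\}$ for $j\in[h]$, where segment $j$ uses its left intervals for $r\le\tau_j$ and its right intervals for $r>\tau_j$. The count vector is
\[
x=x^0+\sum_{j}\sum_{r\le\tau_j}\bigl(e_{\alpha(j,r)}-e_{\beta(j,r)}\bigr).
\]
By eq.~\eqref{eq:concave},
\begin{equation}\label{eq:penalty}
c\cdot x-c\cdot N\ge\sum_j\min\{\tau_j,\ell_j-\tau_j\}\ge0,
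\end{equation}
which proves (a).

If $I$ is a solution, take $\tau_j=\ell_j$ for $j\in I$ and $\tau_j=0$ otherwise. Then $x=N$, which proves (b). In particular, if $N$ has a negative entry, we may report a no-instance.

For (c), move each $\tau_j$ to the nearer of $0$ and $\ell_j$, and let $I$ be the set of indices moved to $\ell_j$. By eq.~\eqref{eq:penalty}, the total movement is at most $C$. The new count vector $x'$ therefore satisfies $x'_\theta\le N_\theta+2C$ for all $\theta$. On the other hand,
\[
x'-N=RA\Bigl(\sum_{j\in I}v_j-b\Bigr).
\]
The entries of this vector are multiples of $R>2C$, so none is positive. They sum to zero, so they all vanish. Since $A$ has independent columns, $I$ is a solution.
\end{proof}

\subsection{Prices for the Other Machines}

Let $q\ge2$, and let $P$ be a positive integer. A \emph{catalogue} is a set of pairwise non-proportional integer vectors $a$ with $1\le a_1<a_2<\cdots<a_q\le P-1$.

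\begin{lemma}\label{lem:cat}
There is a catalogue of size at least $\frac13\binom{P-1}{q}$.
\end{lemma}

\begin{proof}
Take all such vectors whose entries have greatest common divisor $1$. For $z\ge2$, the number of increasing vectors with all entries divisible by $z$ is
\[
\binom{\lfloor(P-1)/z\rfloor}{q}\le z^{-q}\binom{P-1}{q},
\]
and $\sum_{z\ge2}z^{-q}\le\pi^2/6-1<2/3$.
\end{proof}

For a positive vector $a$, let $\rho_i(a)=a_i/a_{i+1}$ for $i\in[q-1]$. Number the vectors of a catalogue $a^1,\ldots,a^k$ so that their ratio vectors $\rho^\theta=\rho(a^\theta)$ are in increasing lexicographic order. These ratio vectors are distinct, and their entries are smaller than $1$. Define the \emph{filler vectors}
\[
f^\theta=(P-a^\theta_1,\ldots,P-a^\theta_q)\quad(\theta\in[k]),\qquad f^{k+1}=(P,\ldots,P).
\]

Time will be divided into $k+1$ windows. A \emph{route} is a sequence $t_1\le\cdots\le t_q$ in $[k+1]$, where $t_i$ stands for the window in which a job completes on $M_i$. The constant route $(\theta,\ldots,\theta)$ is the \emph{home route} of $a^\theta$ and of $f^\theta$. Given a price $u_i(\theta)$ per unit of time on $M_i$ in window $\theta$, the \emph{cost} of route $t$ for a vector $a$ is $\sum_i a_iu_i(t_i)$. Pricing machine time is the familiar device of linear programming duality. What we need is a single system of prices under which every product strictly prefers its own window.

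\begin{lemma}\label{lem:price}
For every catalogue one can compute positive integer prices such that:
\begin{enumerate}
\item[(a)] for $\theta\in[k]$, the home route is the unique cheapest route for $a^\theta$;
\item[(b)] for $\theta\in[k+1]$, the home route is the unique cheapest route for $f^\theta$ among the routes with $t_q\le\theta$;
\item[(c)] the home costs $c_\theta=\sum_i a_i^\theta u_i(\theta)$, for $\theta\in[k]$, are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho^{k+1}=(1,\ldots,1)$, which preserves the lexicographic order. For $i\in[q-1]$, $\theta\in[k]$, and $z\in[k+1]$, let
\[
\lambda_i(\theta)=\tfrac12\bigl(\rho_i^\theta+\rho_i^{\theta+1}\bigr)\in(0,1),\qquad
\Lambda_i(z)=\sum_{\theta<z}\lambda_i(\theta).
\]
For a positive vector $a$ and a route $t$, define $\varphi_i(a,t)=a_{i+1}\Lambda_i(t_{i+1})-a_it_i$. Writing $\psi_i(z)=\Lambda_i(z)-\rho_i(a)z$, we have
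\begin{equation}\label{eq:phi}
\varphi_i(a,t)=a_{i+1}\bigl(\Lambda_i(t_{i+1})-\Lambda_i(t_i)\bigr)+a_{i+1}\psi_i(t_i).
\end{equation}
The first term is nonnegative, and it is zero only if $t_i=t_{i+1}$. For the second term, note that
\begin{equation}\label{eq:psi}
\psi_i(z+1)-\psi_i(z)=\lambda_i(z)-\rho_i(a).
\end{equation}
We claim that, in the settings of (a) and (b), the home route is the unique lexicographic minimizer of $(\varphi_1,\ldots,\varphi_{q-1})$.

Consider first $a=f^\theta$. Since $\rho_1(a)\ge1$, the function $\psi_1$ is strictly decreasing. A route with $t_q\le\theta$ other than the home route has $t_1<\theta$. By eq.~\eqref{eq:phi}, it has a strictly larger value of $\varphi_1$.

Now let $a=a^\theta$. Let $B_i$ be the set of all $z\in[k+1]$ such that $\rho^z$ and $\rho^\theta$ agree in their first $i$ entries. These sets are nested intervals, with $B_0=[k+1]$ and $B_{q-1}=\{\theta\}$. On $B_{i-1}$, the value $\rho_i^z$ is nondecreasing in $z$. Hence, for $z,z+1\in B_{i-1}$, the difference in eq.~\eqref{eq:psi} is negative if $z$ lies to the left of $B_i$, zero if $z,z+1\in B_i$, and positive if $z+1$ lies to the right of $B_i$. It follows that the minimizers of $\psi_i$ on $B_{i-1}$ are exactly the elements of $B_i$.

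Take a route $t$ other than the home route. As $B_{q-1}=\{\theta\}$, there is a first index $i\in[q-1]$ for which the condition ``$t_i=t_{i+1}\in B_i$'' fails. By eq.~\eqref{eq:phi}, the values $\varphi_1,\ldots,\varphi_{i-1}$ equal those of the home route. Moreover, $t_i\in B_{i-1}$. So neither term of $\varphi_i$ is smaller than for the home route, and the failure of the condition makes one of them strictly larger. This proves the claim.

There are finitely many vectors and routes to compare. Hence, for a sufficiently small rational $\varepsilon>0$, which can be found by trial, the home route uniquely minimizes $\sum_i\varepsilon^i\varphi_i(a,t)$ in every case. This sum is the cost of $t$ under the prices
\[
u_i(z)=\varepsilon^{i-1}\Lambda_{i-1}(z)-\varepsilon^iz,
\]
where the first term is omitted for $i=1$ and the second for $i=q$.

Add a common constant to all prices to make them positive. This changes the costs of all routes of a vector by the same amount. Next, perturb $u_1(1),\ldots,u_1(k)$ by small rationals so that (c) holds. Properties (a) and (b) survive because they are strict inequalities. Finally, clear denominators.
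\end{proof}

\subsection{W[1]-Hardness on Three or More Machines}

\begin{theorem}\label{thm:hard}
Fix $m\ge3$. The following hold for the $F_m||\,|E|$ problem, even if $p^{(m)}_j=2$ for all jobs.
\begin{enumerate}
\item[(i)] The problem is W[1]-hard wrt.\ $\pmax$, and hence also wrt.\ $\kappa$.
\item[(ii)] Under the ETH there is a $\gamma_m>0$ such that, for all sufficiently large fixed $P$ and $K$, instances with $\pmax\le P$ cannot be solved in $O(n^{\gamma_mP^{m-1}})$ time, and instances with $\kappa\le K$ cannot be solved in $O(n^{\gamma_mK})$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a $D$-dimensional instance of \textsc{Vector Subset Sum}, and let $P\ge3$ be such that a catalogue of size $k=D+2$ exists. Compute prices and home costs $c=(c_1,\ldots,c_k)$ by Lemma~\ref{lem:price}, and set
\[
U_\theta=\sum_{i=1}^qu_i(\theta),\qquad C_0=mP\sum_{\theta=1}^{k+1}U_\theta,\qquad C=(m+C_0)P.
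\]
These numbers do not depend on the vectors $v_j$ or on $b$. Apply Lemma~\ref{lem:select} with $c$ and $C$. If it reports a no-instance, output a trivial no-instance. Otherwise we obtain $\ell$, the vector $N=(N_1,\ldots,N_k)$, and the labeled intervals. In addition, put $N_{k+1}=3\ell$.

Let $T_0=0$ and $T_\theta=T_{\theta-1}+(N_\theta+q)P$ for $\theta\in[k+1]$. \emph{Window} $\theta$ is the time interval $(T_{\theta-1},T_\theta]$. The jobs are listed in Table~\ref{tab:jobs}. There are $2\ell$ \emph{choice jobs} and $4\ell$ \emph{fillers}, and we ask whether a feasible set of $5\ell$ jobs exists. Note that $\pmax=P$ and $\kappa\le2k+1$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & product & $p^{(m)}$ & $d$\\ \hline
choice job of interval $(y-2,y]$ with label $\theta$ & $a^\theta$ & $2$ & $T_k+y$\\
filler $r\in[N_\theta]$ of window $\theta\in[k+1]$ & $f^\theta$ & $2$ & $T_\theta-2(N_\theta-r)$
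\end{tabular}
\caption{The jobs in the proof of Theorem~\ref{thm:hard}. All weights are $1$.}
\label{tab:jobs}
\end{table}

Suppose first that we have a yes-instance. Accept all fillers, and the choice jobs of a selection with count vector $N$. For $\theta\in[k]$, pair the $N_\theta$ accepted choice jobs of product $a^\theta$ with the fillers of window $\theta$. Call each such pair, and each single filler of window $k+1$, a \emph{block}. A block needs exactly $P$ units of time on each of $M_1,\ldots,M_q$. Process the block of the $r$th filler of window $\theta$ on $M_i$ during
\[
\bigl(T_{\theta-1}+(r+i-2)P,\;T_{\theta-1}+(r+i-1)P\bigr].
\]
These intervals lie in window $\theta$, and no two of them overlap if they share a machine or a block.

The block leaves $M_q$ at time $T_\theta-(N_\theta-r+1)P$. Its filler must start on $M_m$ at time $T_\theta-2(N_\theta-r+1)$, which is not earlier. The choice jobs leave $M_q$ by time $T_k$, so they too are ready in time. On $M_m$, the fillers of window $\theta$ tile $(T_\theta-2N_\theta,T_\theta]$, and the choice jobs occupy disjoint subintervals of $(T_k,T_k+3\ell]$. As $P\ge3$, we have $T_{k+1}-2N_{k+1}\ge T_k+3\ell$. Thus there is no overlap on $M_m$, and all $5\ell$ jobs are just in time.

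Conversely, suppose that $5\ell$ jobs are just in time. By Lemma~\ref{lem:select}(a), they consist of all the fillers and the choice jobs of a selection. Let $x$ be the count vector of this selection. Assign each operation on $M_1,\ldots,M_q$ to the window in which it completes. This gives every accepted job a route, and the route of a filler of window $\theta$ has $t_q\le\theta$.

Among the operations of one machine that are assigned to window $\theta$, at most one starts before $T_{\theta-1}$. Their total length is therefore at most
\begin{equation}\label{eq:cap}
T_\theta-T_{\theta-1}+P=(N_\theta+m)P.
\end{equation}
Multiplying by the prices and summing, the total cost of the routes is at most
\[
\sum_{\theta=1}^{k+1}(N_\theta+m)PU_\theta=\sum_{\theta=1}^{k+1}N_\theta PU_\theta+C_0.
\]

Let $Z$ be the number of accepted jobs that do not take their home route. The home cost of a filler is $PU_\theta-c_\theta$ in window $\theta\le k$, and $PU_{k+1}$ in the last window. By Lemma~\ref{lem:price} and integrality, each of the $Z$ displaced jobs pays at least one unit more than its home cost. So the total cost is at least
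\[
c\cdot x+\sum_{\theta=1}^{k+1}N_\theta PU_\theta-c\cdot N+Z.
\]
Comparing the two bounds gives
\begin{equation}\label{eq:key}
(c\cdot x-c\cdot N)+Z\le C_0.
\end{equation}
Both terms on the left are nonnegative, the first by Lemma~\ref{lem:select}(a). Hence $c\cdot x\le c\cdot N+C$ and $Z\le C_0$.

Now fix $\theta\in[k]$. All but at most $Z$ of the accepted jobs with home window $\theta$ have their first operation assigned to that window. Applying eq.~\eqref{eq:cap} to $M_1$ yields
\[
x_\theta a_1^\theta+N_\theta(P-a_1^\theta)-ZP\le(N_\theta+m)P.
\]
Thus $(x_\theta-N_\theta)a_1^\theta\le(m+Z)P\le C$, and so $x_\theta\le N_\theta+C$. By Lemma~\ref{lem:select}(c), we have a yes-instance.

For (i), choose the least $P\ge3$ with $\frac13\binom{P-1}{q}\ge D+2$, and use Lemma~\ref{lem:cat}. Then $P$, $c$, and $C$ are computable from $D$, so the reduction is a parameterized one and Lemma~\ref{lem:vss} applies.

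For (ii), observe that for fixed $D$ and $P$ the reduction takes $O(S)$ time and creates $n=6\ell=O(S)$ jobs. Given $P$, Lemma~\ref{lem:cat} allows
\[
D=\Bigl\lceil\tfrac13\tbinom{P-1}{m-1}\Bigr\rceil-2=\Omega(P^{m-1}).
\]
Given $K$, the choice $D=\lfloor(K-5)/2\rfloor$ ensures $\kappa\le K$. Both bounds now follow from Lemma~\ref{lem:vss}.
\end{proof}

\subsection{A Matching XP Algorithm}

Since jobs may overtake one another, we cannot build an optimal schedule job by job in due date order. However, jobs of the same product are interchangeable until they reach $M_m$. We may therefore produce anonymous \emph{items}, and decide which job an item serves only when it enters the last machine.

Let $a^1,\ldots,a^\kappa$ now denote the products of the instance. Let $\mathcal T$ consist of all the times $s_j$ and $d_j$, and of all sums
\[
\sum_{\theta=1}^{\kappa}\sum_{i=1}^q z_{\theta i}\,a^\theta_i\qquad\text{with } z_{\theta i}\in\{0,\ldots,n\}.
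\]
A \emph{state} at time $t\in\mathcal T$ records the following.
\begin{itemize}
\item For each machine, either that it is idle, or the product that it is processing and the completion time of that operation, which must lie in $\mathcal T$.
\item For each product and each $i\in[q]$, the \emph{stock} after $M_i$. This is the number of items, between $0$ and $n$, that have left $M_i$ and have not entered $M_{i+1}$.
\end{itemize}

\medskip\noindent\textbf{Algorithm 1.}
\begin{description}
\item[Initialization:] Begin with all machines idle, all stocks empty, and gain $0$. For each $t\in\mathcal T$ in increasing order, perform Steps 1--3.
\item[Step 1:] In each current state, free the machines whose operations complete at $t$. Add each item completed on a machine $M_i$, $i\le q$, to the stock after $M_i$.
\item[Step 2:] In every possible way, start operations on some of the idle machines. Machine $M_1$ may start a new item of any product. Any other machine takes its item from the preceding stock. Machine $M_m$ may do so only by naming a job $J_j$ of that product with $s_j=t$; this operation completes at $d_j$ and gains $w_j$.
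\item[Step 3:] For each resulting valid state, keep a history of largest gain.
\item[Output:] The jobs named in a final history of largest gain.
\end{description}

\begin{theorem}\label{thm:xp}
Algorithm 1 solves the $\JIT{m}$ problem in $(n+1)^{O(\kappa m^2)}$ time. In particular, for fixed $m$, the problem is solvable in $n^{O(\kappa)}$ time and in $n^{O(\pmax^{m-1})}$ time.
\end{theorem}

\begin{proof}
Take an optimal schedule as in Lemma~\ref{lem:asap}. Each operation on $M_1,\ldots,M_q$ starts at time zero or when another such operation completes. Tracing back, its start and completion times are sums of lengths of distinct operations, so they lie in $\mathcal T$. This schedule is therefore described by a valid history.

Conversely, consider any history. Give each item that enters $M_m$ the name chosen in Step 2, and delete all other items. No job $J_j$ is named twice, since it can be named only at time $s_j$. We obtain a feasible schedule whose weight is the gain of the history. The possible continuations of a history depend only on its state, so Step 3 preserves the optimum.

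Finally, $|\mathcal T|\le(n+1)^{\kappa q}+2n$. At each time there are at most $(\kappa|\mathcal T|+1)^m(n+1)^{\kappa q}$ states, each with at most $(n+1)^m$ successors.
\end{proof}

\section{Two-Machine JIT Flow-Shop wrt.\ Combined Parameters}\label{sec:two}

On two machines, small processing times make the problem easy. We now show that a small number of \emph{different} values does not, even if the weights also take few values. This contrasts with the tardy jobs problem~\cite{HKPS}. The proof combines Lemma~\ref{lem:select} with two devices from~\cite{HST}: weights that mirror the processing times, and a heavy final job that limits the load of $M_1$.

\begin{theorem}\label{thm:two}
The $\JIT{2}$ problem is W[1]-hard wrt.\ $\#p^{(1)}+\#w$, even if $p_j^{(2)}=2$ for all jobs. Under the ETH there is a $\gamma_2>0$ such that, for every sufficiently large fixed $K$, such instances with $\#p^{(1)}+\#w\le K$ cannot be solved in $O(n^{\gamma_2K})$ time.
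\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:select} with $c=(1,\ldots,k)$ and $C=0$. As before, we may assume that it returns $\ell$, $N$, and the intervals. Let $T=\sum_\theta N_\theta(\ell+1)^\theta>0$. For each interval $(y-2,y]$ with label $\theta$, create a job with
\[
p^{(1)}=(\ell+1)^\theta,\qquad p^{(2)}=2,\qquad w=T+(\ell+1)^\theta,\qquad d=T+y.
\]
Add a job $J^*$ with $p^{(1)}=3\ell$, $p^{(2)}=2$, and $d=T+3\ell+2$, whose weight $W$ is one more than the total weight of the other jobs. We ask for a feasible set of weight at least $W+\ell T+T$.

For a yes-instance, take a selection with count vector $N$. Process its jobs on $M_1$ during $(0,T]$, and process $J^*$ during $(T,T+3\ell]$. All these jobs can then be completed just in time, and they have the required weight.

Conversely, a feasible set of the required weight contains $J^*$. Let $x$ be the count vector of its other jobs. All accepted jobs leave $M_1$ by time $T+3\ell$, so $\sum_\theta x_\theta(\ell+1)^\theta\le T$. Also $\sum_\theta x_\theta\le\ell$. The required weight is reached only if both inequalities are equalities. The entries of $x$ and $N$ lie between $0$ and $\ell$, so uniqueness of the representation in base $\ell+1$ gives $x=N$. By Lemma~\ref{lem:select}(c), we have a yes-instance.

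The instance has $2\ell+1$ jobs, its numbers have $O(D\log(\ell+1))$ bits, and $\#p^{(1)}+\#w\le2D+6$. Both statements follow from Lemma~\ref{lem:vss}.
\end{proof}

\begin{corollary}
Parameterize $\JIT{2}$ by the sum of a nonempty subset of $\{\#d,\#p^{(1)},\#p^{(2)},\#w\}$. The problem is FPT if the subset contains $\#d$ and at least one of $\#p^{(1)}$ and $\#w$. In all other cases it is W[1]-hard.
\end{corollary}

\begin{proof}
The subsets containing $\#d$ are settled by the results of~\cite{HST} quoted in the introduction. Theorem~\ref{thm:two} settles the rest.
\end{proof}

\section{The Loss of Permutation Schedules}\label{sec:perm}

By Lemma~\ref{lem:perm}, a planner can avoid the hardness of Theorem~\ref{thm:hard} by forbidding overtaking. We determine exactly how much this can cost. The upper bound uses a greedy packing of the kind that gives $2$-approximations in machine minimization~\cite{YZ,BRS}, with an analysis sharp enough to yield $2q-1$ sets.

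\begin{theorem}\label{thm:loss}
Let $m\ge2$. Every feasible set can be partitioned into at most $2m-3$ sets, each of which has a feasible permutation schedule. Moreover, there is a unit-weight instance with a feasible set of $2m-3$ jobs in which no permutation schedule has two JIT jobs. Hence the worst-case ratio between the optimum and the weight of a best permutation schedule is exactly $2m-3$.
\end{theorem}

\begin{proof}
Let $E$ be feasible; we identify jobs with their indices. The times $s_j$, $j\in E$, are distinct. Let $\pi_j=\sum_{i\le q}p_j^{(i)}$, and let $\sigma_j=s_j-\pi_j\ge0$ be the \emph{slack} of job $j$. By time $x\ge0$, job $j$ must have received at least
\[
g_j(x)=\min\{\pi_j,\max\{0,x-\sigma_j\}\}
\]
units of processing on $M_1,\ldots,M_q$. Writing $g(F,x)=\sum_{j\in F}g_j(x)$, we obtain
\begin{equation}\label{eq:work}
g(E,x)\le qx\qquad\text{for all }x\ge0.
\end{equation}

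Call $F\subseteq E$ \emph{serial} if $\sum_{i\in F:\,s_i\le s_l}\pi_i\le s_l$ for every $l\in F$. A serial set has a feasible permutation schedule: send its jobs through $M_1,\ldots,M_q$ one at a time, in increasing order of $s_i$.

Start with $2q-1=2m-3$ empty sets $F_1,\ldots,F_{2q-1}$. Take the jobs of $E$ in nondecreasing order of slack, and add each to any set that remains serial. Suppose that some job $j$ fits in no set. Put $t=\sigma_j$, so that all jobs placed so far have slack at most $t$. For each $h$, there is a job $l_h\in F_h\cup\{j\}$ that violates the condition in $F_h\cup\{j\}$. Let $y_h=s_{l_h}$. Since $F_h$ is serial, we have $y_h\ge s_j$, and so
\begin{equation}\label{eq:viol}
\sum_{i\in F_h:\,s_i\le y_h}\pi_i>y_h-\pi_j\ge t.
\end{equation}
Thus $g(F_h,y_h)\ge t+1$. Every $i\in F_h$ has $g_i(2t+1)\ge\min\{\pi_i,t+1\}$, so also $g(F_h,2t+1)\ge t+1$. With $x_h=\min\{y_h,2t+1\}$, monotonicity gives
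\begin{equation}\label{eq:each}
g(F_h,x)\ge t+1\qquad\text{for all }x\ge x_h.
\end{equation}

If $\pi_j\ge t+1$, then $g_j(2t+1)=t+1$. This gives $g(E,2t+1)\ge2q(t+1)$, contrary to eq.~\eqref{eq:work}. Hence $\pi_j\le t$ and $s_j\le2t$. We claim that, for every $h$,
\begin{equation}\label{eq:one}
g(F_h\cup\{j\},x_h)>x_h.
\end{equation}
If $x_h=y_h$, this follows from eq.~\eqref{eq:viol}. Otherwise $x_h=2t+1<y_h$, and so $l_h\ne j$. As $F_h$ is serial, each $i\in F_h$ with $s_i<y_h$ has $\pi_i\le\sigma_{l_h}\le t$, and hence $s_i\le2t$. These jobs, and job $j$, are therefore counted in full at time $x_h$. Job $l_h$ contributes $\pi_{l_h}-(y_h-x_h)$. So eq.~\eqref{eq:one} again follows from eq.~\eqref{eq:viol}.

Let $x=\max_hx_h\le2t+1$. Use eq.~\eqref{eq:one} for a set attaining the maximum, and eq.~\eqref{eq:each} for the other $2q-2$ sets. We obtain
\[
g(E,x)>x+(2q-2)(t+1)\ge qx,
\]
contrary to eq.~\eqref{eq:work}. Hence every job is placed. The heaviest of the sets carries at least a $1/(2m-3)$ fraction of the weight of $E$.

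For the lower bound, let $Y=q(2q-1)$ and $L=3Y+1$. Create $2q-1$ jobs, listed in the order
\[
A_1,B_1,A_2,B_2,\ldots,B_{q-1},A_q.
\]
Job $A_i$ has one \emph{long} operation, of length $qL$ on $M_i$. Job $B_i$ has two, of length $(q-i)L$ on $M_i$ and of length $iL$ on $M_{i+1}$. All other operations, including those on $M_m$, have length $1$. The $r$th job in the list has due date $(2q-1)L+2Y+r$.

All jobs together form a feasible set. During $(0,Y]$, perform one at a time the unit operations that precede the long operations of their jobs. Starting at time $Y$, let each $M_i$ with $i\le q$ perform the long operations of $B_i$, $A_i$, and $B_{i-1}$ in this order, omitting jobs that do not exist. This takes $((q-i)+q+(i-1))L=(2q-1)L$ time. Job $B_i$ leaves $M_i$ at time $Y+(q-i)L$, and enters $M_{i+1}$ at the later time $Y+(2q-i-1)L$. Another $Y$ units of time suffice for the remaining unit operations on $M_1,\ldots,M_q$. All jobs are then ready for $M_m$ in time.

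Now suppose that a permutation schedule has two JIT jobs $X$ and $X'$, with $X$ earlier in the list. Then $X$ precedes $X'$ on $M_m$, and hence on every machine. Let $M_i$ carry the last long operation of $X$. Job $X'$ has no long operation before $M_i$, and it enters $M_i$ only after $X$ leaves it. The long operations of each job have total length $qL$, so $X'$ completes no earlier than $2qL$. But every due date is at most $(2q-1)L+3Y<2qL$, a contradiction.
\end{proof}

\section{Summary and Future Research}

We studied JIT flow-shop scheduling with few products and arbitrary due dates. For fixed numbers of machines and products, the problem is solvable in polynomial time. For each fixed $m\ge3$, however, even the unweighted problem is W[1]-hard wrt.\ $\pmax$, and under the ETH the optimal exponent is $\Theta(\pmax^{m-1})$. On two machines, no combination of $\#p^{(1)}$, $\#p^{(2)}$, and $\#w$ gives an FPT algorithm unless $\mathrm{FPT}=\mathrm{W[1]}$. Restricting to permutation schedules gives a pseudo-polynomial algorithm for each fixed $m$, at a worst-case loss of exactly $2m-3$.

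Two questions remain. First, our selection gadget relies on intervals of length two that partially overlap. With unit operations on the last machine, jobs collide there only if their due dates are equal. We do not know whether the three-machine problem is FPT wrt.\ $\pmax$ in that case. Second, our upper and lower bounds on the exponent differ by a factor that depends on $m$, and it would be interesting to close this gap.

\end{document}
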